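\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{LSAM in One Inequality: A Short Convergence Proof for\\
Landscape-Smoothed Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teng and Zhang showed that the one-step form of Landscape-Smoothed
Sharpness-Aware Minimization (LSAM) approaches stationarity at the rate of SGD.
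Their proof has two stages: descent estimates for a coupled gradient, then a
separate analysis of the distance between the iterate and its anchor. We give a
short, self-contained proof that needs no second stage. One telescoping
inequality controls the coupled gradient and the true gradient together, for
zero, constant and decaying perturbations. The argument also removes the
bounded-gradient assumption, permits LSAM step sizes four times as large, and
halves the error floor for a constant perturbation.
\end{abstract}

\section{Introduction}

We consider the problem of minimizing a smooth, possibly nonconvex loss
$f(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)]$ over $x\in\R^d$ from sampled gradients.
\emph{Sharpness-Aware Minimization} (SAM) \citep{foret} evaluates each gradient
after a short uphill move, with the aim of favoring flat minima.
\emph{Landscape-Smoothed} SAM (LSAM) \citep{lsam} also pulls the iterate $x_t$
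toward an \emph{anchor} $y_t$, a moving average of the past iterates.

The main theoretical result of \citet{lsam} is that this method keeps the
$\cO(\log T/\sqrt T)$ rate of SGD with step sizes $\eta_0/\sqrt{t+1}$. Their
Theorems~2--4 bound the coupled gradient $G_t=\nabla f(x_t)+\lambda(x_t-y_t)$ in
three perturbation regimes. To reach $\nabla f(x_t)$, their Lemma~5 shows that
the gap $x_t-y_t$ decays. That lemma assumes bounded gradients and uses an
induction for the first moment, a recursion for the second moment, and an
estimate of the resulting convolution sum. Their Corollary~6 joins the two
stages.

\begin{center}
\fbox{\parbox{0.8\linewidth}{Can the descent argument deliver the true gradient
directly, with no separate study of the anchor gap?}}
\end{center}

It can. Each anchor update shrinks the gap by a factor $1-\alpha$. We therefore
give the squared gap an extra weight $1+\alpha$ in the potential. The anchor
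update absorbs this weight, and the surplus appears as a decrease proportional
to $\norm{x_t-y_t}^2$. Together with the usual decrease in $\norm{G_t}^2$, it
bounds $\norm{\nabla f(x_t)}^2$ by Cauchy--Schwarz.

This gives: (1) a single proof of Theorems~2--4 and Corollary~6 of \citet{lsam};
(2) the rate for the true gradient with no bound on gradient norms, including
the constant-perturbation case that their corollary leaves out; (3) a wider
step-size range and a smaller error floor.

\section{Related Work}

Coupling an iterate to a center underlies Elastic Averaging SGD \citep{easgd}
and Entropy-SGD \citep{entropysgd}. With exact gradients and no perturbation,
the recursion studied here is the unconstrained form of the smoothed proximal
method of \citet{zhangluo}, which was later adapted to deterministic and
stochastic min--max problems \citep{smoothedgda,yang}. Their Lemma~3.1 already
keeps the decrease produced by the anchor update, and that idea is theirs. For
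nonconvex SGD, summing an expected descent inequality is the standard argument
\citep{ghadimi}. We handle gradient bias by completing a square, as in the
descent lemma of \citet[Lemma~2]{biased}. Convergence of SAM without an anchor is
studied by \citet{andriushchenko}, by \citet{khanh}, who treat it as an inexact
gradient method, and by \citet{siyun}, who show that a fixed radius $\rho$ can
force an error of order $\rho^2$. The closest work is \citet{lsam}, which
contains the only earlier proof of the LSAM rates that we know. Our potential is
a reweighting of their $f(x_t)+\frac\lambda2\norm{x_t-y_t}^2$.

\begin{remark}
The individual tools are known. Our contribution is to arrange them so that the
anchor-gap lemma and its hypothesis become unnecessary. A negative gap term does
occur in the proof of Theorem~2 of \citet{lsam}, but it is dropped before the
summation. None of the results cited above is used in our proofs.
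\end{remark}

\section{Theoretical Analysis}

\subsection{Formulation}

Algorithm~\ref{alg:lsam} is the recursion to which the convergence results of
\citet{lsam} apply. They call the case $\rho_t\equiv0$ ESGD. Their score formula
(their Theorem~1) and their distributed implementation play no part in those
results, and we do not treat them.

\begin{algorithm}[H]
\caption{The LSAM / ESGD recursion of \citet{lsam}}
\label{alg:lsam}
Fix $x_0,y_0\in\R^d$, $\lambda\ge0$, $\alpha\in(0,1]$, $\gamma>0$, $\eta_0>0$ and
deterministic radii $\rho_t\ge0$. Put $\eta_t=\eta_0/\sqrt{t+1}$. At step $t$,
draw $\xi_t\sim\mathcal D$ independently of the past and set
\begin{align*}
g_t&=\nabla f\Bigl(x_t+\rho_t\frac{\nabla f(x_t;\xi_t)}
      {\norm{\nabla f(x_t;\xi_t)}+\gamma};\,\xi_t\Bigr),\\
x_{t+1}&=x_t-\eta_t\bigl(g_t+\lambda(x_t-y_t)\bigr),\\
y_{t+1}&=\alpha x_{t+1}+(1-\alpha)y_t.
\end{align*}
\end{algorithm}

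Write $z_t=x_t-y_t$ for the gap, $G_t=\nabla f(x_t)+\lambda z_t$ for the coupled
gradient, and $v_t=g_t+\lambda z_t$ for the update direction. The recursion then
reads
\begin{equation}\label{eq:rec}
x_{t+1}=x_t-\eta_tv_t,\qquad z_{t+1}=(1-\alpha)(z_t-\eta_tv_t).
\end{equation}

\subsection{Convergence Rate}
\label{sec:rate}

We state one bound for arbitrary radii and then specialize it. The proofs are in
Appendix~\ref{app:main}.

\begin{assumption}[Stochastic-gradient oracle]\label{asm}
We refer to the following conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=2pt]
\item \textbf{Bounded variance.} For all $x$,
$\E_\xi\nabla f(x;\xi)=\nabla f(x)$ and
$\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\item \textbf{Smoothness.} $\nabla f$ is $L$-Lipschitz.
\item \textbf{Stochastic smoothness.} $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz
for almost every $\xi$.
\end{enumerate}
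\end{assumption}

These are conditions (C1)--(C3) of \citet{lsam}. In (C1) we have restored a
missing gradient symbol and stated the unbiasedness that their proofs use. We do
not assume their condition (C4), which is
$\sup_x\E_\xi\norm{\nabla f(x;\xi)}\le C$.

\begin{theorem}[Convergence of both gradients]\label{thm:main}
Assume (C1), (C2) and $f_*:=\inf f>-\infty$. Unless $\rho_t\equiv0$, also assume
(C3). Let $K=L+\lambda$, suppose $K\eta_0\le1$, and define
\[
V_t=2\bigl(f(x_t)-f_*\bigr)+(1+\alpha)\lambda\norm{z_t}^2,\qquad
B_T=V_0+\sum_{t=0}^{T-1}\bigl[\eta_tL^2\rho_t^2+K\eta_t^2(\sigma+L\rho_t)^2\bigr].
\]
Then, for every $T\ge1$,
\[
\sum_{t=0}^{T-1}\E\norm{G_t}^2\le\frac{\sqrt T}{\eta_0}\,B_T,
\qquad
\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2
\le\Bigl(\frac{\sqrt T}{\eta_0}+\frac\lambda\alpha\Bigr)B_T.
\]
\end{theorem}

\begin{corollary}[Zero, constant and decaying perturbation]\label{cor:rates}
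In the setting of Theorem~\ref{thm:main}, each of the averages
$\frac1T\sum_{t=0}^{T-1}\E\norm{G_t}^2$ and
$\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(x_t)}^2$ is at most
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=3em,itemsep=2pt]
\item $\cO(\log T/\sqrt T)$ if $\rho_t\equiv0$;
\item $2L^2\rho^2+\cO(\log T/\sqrt T)$ if $\rho_t\equiv\rho$;
\item $\cO(\log T/\sqrt T)$ if $\rho_t=\rho_0/\sqrt{t+1}$.
\end{enumerate}
The same bounds hold for the averages over $1\le t\le T$.
\end{corollary}

For $G_t$, parts (i), (ii) and (iii) imply Theorems~2, 3 and 4 of \citet{lsam},
respectively. For $\nabla f(x_t)$, parts (i) and (iii) imply their Corollary~6.
Table~\ref{tab:compare} lists the differences.

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{\citet{lsam}} & \textbf{This paper}\\
\midrule
Passage from $G_t$ to $\nabla f(x_t)$
 & two moment recursions and & Cauchy--Schwarz\\
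 & a convolution estimate & \\
Extra hypotheses for that passage & (C4) and $\lambda>0$ & none\\
Step size with perturbation & $K\eta_0\le1/4$ & $K\eta_0\le1$\\
Floor for $G_t$, constant $\rho$ & $4L^2\rho^2$ & $2L^2\rho^2$\\
Floor for $\nabla f(x_t)$, constant $\rho$ & not stated & $2L^2\rho^2$\\
\bottomrule
\end{tabular}
\caption{The two analyses of Algorithm~\ref{alg:lsam}.}
\label{tab:compare}
\end{table}

\begin{remark}
For $\lambda=0$ and $\rho_t\equiv0$, our proof is the usual proof for nonconvex
SGD. The anchor adds the expansion of one square and one use of Cauchy--Schwarz.
The perturbation enters only because it changes the sampled gradient by at most
$L\rho_t$.
\end{remark}

\section{Conclusion}

The convergence rates of one-step LSAM and ESGD follow from a single descent
inequality that retains the contraction of the anchor gap. No separate decay
estimate for the gap is required, and neither is a bound on the gradients.

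\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich(2020)]{biased}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Andriushchenko and Flammarion(2022)]{andriushchenko}
M.~Andriushchenko and N.~Flammarion.
Towards understanding sharpness-aware minimization. \emph{ICML}, 2022.
arXiv:2206.06232.

\bibitem[Chaudhari et~al.(2017)]{entropysgd}
P.~Chaudhari, A.~Choromanska, S.~Soatto, Y.~LeCun, C.~Baldassi, C.~Borgs,
J.~Chayes, L.~Sagun, and R.~Zecchina.
Entropy-SGD: Biasing gradient descent into wide valleys. \emph{ICLR}, 2017.
arXiv:1611.01838.

\bibitem[Foret et~al.(2021)]{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
\emph{ICLR}, 2021.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
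\emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Khanh et~al.(2024)]{khanh}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran.
Fundamental convergence analysis of sharpness-aware minimization.
\emph{NeurIPS}, 2024. arXiv:2401.08060.

\bibitem[Si and Yun(2023)]{siyun}
D.~Si and C.~Yun.
Practical sharpness-aware minimization cannot converge all the way to optima.
\emph{NeurIPS}, 2023. arXiv:2306.09850.

\bibitem[Teng and Zhang(2025)]{lsam}
Y.~Teng and S.~Zhang.
LSAM: Asynchronous distributed training with landscape-smoothed sharpness-aware
minimization. arXiv:2509.03110, 2025.

\bibitem[Yang et~al.(2021)]{yang}
J.~Yang, A.~Orvieto, A.~Lucchi, and N.~He.
Faster single-loop algorithms for minimax optimization without strong concavity.
arXiv:2112.05604, 2021.

\bibitem[Zhang and Luo(2020)]{zhangluo}
J.~Zhang and Z.-Q. Luo.
A proximal alternating direction method of multiplier for linearly constrained
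nonconvex minimization. \emph{SIAM Journal on Optimization}, 30, 2020.
arXiv:1812.10229.

\bibitem[Zhang et~al.(2020)]{smoothedgda}
J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo.
A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave
min-max problems. \emph{NeurIPS}, 2020. arXiv:2010.15768.

\bibitem[Zhang et~al.(2015)]{easgd}
S.~Zhang, A.~Choromanska, and Y.~LeCun.
Deep learning with elastic averaging SGD. \emph{NeurIPS}, 2015.
arXiv:1412.6651.

\end{thebibliography}

\appendix

\section{Additional Theorems}
\label{app:additional}

Nothing in this appendix is needed for Section~\ref{sec:rate}. Lemma~5 of
\citet{lsam} gives $\E\norm{z_t}^2=\cO(1/\sqrt t)$ under (C4). For readers
interested in the gap itself, we record a sharper estimate.

\begin{proposition}[Size of the anchor gap]\label{prop:gap}
Assume (C1), (C3), (C4) and $\rho_t\le\rho_0$ for all $t$. Then
$\E\norm{z_t}^2=\cO(1/t)$ for every $\eta_0>0$.
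\end{proposition}

\begin{remark}
Their lemma also states an intermediate bound $\norm{z_t}\le D$ for a constant
$D$. It must be read in expectation, as it is in their proof. For example, take
$f(x;\xi)=\xi x$ on $\R$ with $\xi$ standard normal, $z_0=0$ and $\alpha<1$. Then
$z_1=-(1-\alpha)\eta_0\xi_0$ is unbounded. We use neither form of that bound.
\end{remark}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:rate}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (one update).}
By \eqref{eq:rec}, (C2) and $(1+\alpha)(1-\alpha)^2\le1$,
\begin{align*}
2f(x_{t+1})&\le 2f(x_t)-2\eta_t\ip{\nabla f(x_t)}{v_t}+L\eta_t^2\norm{v_t}^2,\\
(1+\alpha)\lambda\norm{z_{t+1}}^2
&\le\lambda\norm{z_t}^2-2\eta_t\ip{\lambda z_t}{v_t}+\lambda\eta_t^2\norm{v_t}^2.
\end{align*}
Adding the two lines gives
\begin{equation}\label{eq:path}
V_{t+1}\le V_t-\alpha\lambda\norm{z_t}^2-2\eta_t\ip{G_t}{v_t}
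+K\eta_t^2\norm{v_t}^2.
\end{equation}

\emph{Step 2 (expectation).}
Let $\E_t$ denote expectation over $\xi_t$ given the past, and let $m_t=\E_tv_t$.
In
\begin{equation}\label{eq:split}
v_t-G_t=\bigl[\nabla f(x_t;\xi_t)-\nabla f(x_t)\bigr]
+\bigl[g_t-\nabla f(x_t;\xi_t)\bigr],
\end{equation}
the first bracket has conditional mean zero and second moment at most $\sigma^2$,
by (C1). The second has norm at most $L\rho_t$, by (C3), and it vanishes if
$\rho_t=0$. Hence $\norm{m_t-G_t}\le L\rho_t$. The mean minimizes the mean squared
deviation, so Minkowski's inequality also gives
\[
\E_t\norm{v_t}^2-\norm{m_t}^2\le\E_t\norm{v_t-G_t}^2\le(\sigma+L\rho_t)^2.
\]
Apply $\E_t$ to \eqref{eq:path}, and use $K\eta_t\le1$ together with
$\norm{m_t}^2-2\ip{G_t}{m_t}=\norm{m_t-G_t}^2-\norm{G_t}^2$. This yields
\begin{equation}\label{eq:key}
\E_tV_{t+1}+\underbrace{\eta_t\norm{G_t}^2+\alpha\lambda\norm{z_t}^2}_{=:R_t}
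\le V_t+\eta_tL^2\rho_t^2+K\eta_t^2(\sigma+L\rho_t)^2.
\end{equation}

\emph{Step 3 (summation).}
Since $V_t,R_t\ge0$, inequality \eqref{eq:key} shows that their expectations are
finite, and it telescopes to $\sum_{t<T}\E R_t\le B_T$. Now
$\norm{G_t}^2\le R_t/\eta_t$ and, by Cauchy--Schwarz,
\[
\norm{\nabla f(x_t)}^2\le\bigl(\norm{G_t}+\lambda\norm{z_t}\bigr)^2
\le\Bigl(\frac1{\eta_t}+\frac\lambda\alpha\Bigr)R_t.
\]
Both claims follow because $1/\eta_t\le\sqrt T/\eta_0$ for $t<T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The radii are bounded and $\sum_{t<T}\eta_t^2\le\eta_0^2(1+\log T)$, so
$B_T=L^2\sum_{t<T}\eta_t\rho_t^2+\cO(\log T)$. The remaining sum is zero in case
(i), at most $2\eta_0\rho^2\sqrt T$ in case (ii), and at most
$\eta_0\rho_0^2\sum_{k\ge1}k^{-3/2}<\infty$ in case (iii). Insert this in
Theorem~\ref{thm:main} and divide by $T$. For the range $1\le t\le T$, apply the
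result with $T+1$ in place of $T$ and multiply by $1+1/T$.
\end{proof}

\subsection{Proofs for Appendix~\ref{app:additional}}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Conditions (C1) and (C4) give $\norm{\nabla f}\le C$. Since
$g_t-\nabla f(x_t)=v_t-G_t$, the decomposition \eqref{eq:split} gives
$(\E\norm{g_t}^2)^{1/2}\le M:=C+\sigma+L\rho_0$. Put
$w_t=(\E\norm{z_t}^2)^{1/2}/\eta_t$. By \eqref{eq:rec} and Minkowski's inequality,
\[
w_{t+1}\le(1-\alpha)\sqrt{\frac{t+2}{t+1}}\,
\bigl(|1-\lambda\eta_t|\,w_t+M\bigr).
\]
Thus every $w_t$ is finite, and for all large $t$ we have
$w_{t+1}\le(1-\alpha/2)w_t+M\le\max\{w_t,2M/\alpha\}$. So $(w_t)$ is bounded,
which is the claim.
\end{proof}

\end{document}
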